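# A Multistage Stochastic Integer Program with Polylogarithmic Rounding Error and its Application to the Dynamic Ground Holding Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the multistage version of the stochastic flow model of Ball, Hoffman, Odoni and Rifkin. Information arrives along a scenario tree with $T$ periods and $Q$ scenarios, units of supply have different lead times, and holding costs are linear and common to all units. With two lead times the integer program is already APX-hard. Our main result is that it nevertheless stays close to its linear programming relaxation. Every fractional policy can be rounded to an integer policy whose cumulative flow differs by $O(\log^{3/2}(2T)\log(2Q))$ units, in every period of every scenario, whatever the number of units or lead times. For fixed cost rates and $QT\le n$, the worst-case additive integrality gap per period lies between $\Omega(\log^{1/2}n)$ and $O(\log^{5/2}n)$. For the dynamic single-airport ground holding problem with linear delay costs, this gives a worst-case guarantee for a relaxation whose strength has been observed in computations.

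## 1 Introduction

We consider a commodity that is supplied in state 1, converted to state 2, and then used to meet a random demand. Ball, Hoffman, Odoni and Rifkin [4] treated the case in which all conversions are fixed in advance. Here conversion takes time, and each conversion may depend on whatever is known when it starts.

The periods are $t=1,\dots,T$. Each unit has a lead time $\ell\in\{0,\dots,T-1\}$. For $t>\ell$, let $S_{\ell t}$ be the number of units with lead time $\ell$ whose earliest completion period is $t$. Scenario $q\in\{1,\dots,Q\}$ has probability $p_q>0$ and demands $D_{tq}$. Supplies and demands are nonnegative integers.

The information in period $u$ is a partition of the scenarios. The first partition has one cell, and each later partition refines its predecessor. The cells in period $u$ are the nodes at level $u$ of the *scenario tree*. The variables for scenario $q$ are:

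$$
\begin{aligned}
x_{\ell tq}&=\text{number of units with lead time }\ell\text{ that reach state 2 in period }t\\
y_{\ell tq}&=\text{number of such units postponed from period }t\text{ to }t+1\\
z_{tq}&=\text{number of units carried in state 2 from period }t\text{ to }t+1
\end{aligned}
$$

With holding cost rates $a>g>0$, the model is:

$$\text{Min}\ \sum_{q=1}^Q p_q\sum_{t=1}^T\Big(g\sum_{\ell<t} y_{\ell tq}+a\,z_{tq}\Big)\tag{1}$$

subject to

$$x_{\ell tq}+y_{\ell tq}-y_{\ell,t-1,q}=S_{\ell t}\qquad(y_{\ell\ell q}=0)\tag{2}$$

$$z_{t-1,q}+\sum_{\ell<t} x_{\ell tq}-z_{tq}\le D_{tq}\qquad(z_{0q}=0)\tag{3}$$

$$x_{\ell tq}=x_{\ell tq'}\quad\text{if } q,q'\text{ lie in the same node at level }t-\ell\tag{4}$$

$$x,\ y,\ z\ge0\text{ and integer.}\tag{5}$$

We call this program DGHP. We write OPT for its value and LP for the value of its linear programming relaxation. Logarithms are to base 2. The cumulative flow is

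$$X_{tq}=\sum_{s\le t}\sum_{\ell<s} x_{\ell sq}.$$

Suppose first that there is only one lead time. In the variables $X_{tq}$ and $X_{tq}-z_{tq}$, every constraint then bounds a variable or a difference of two variables. This is the dual network structure found in [4], and it gives OPT = LP. With $K$ lead times, rounding each one separately changes $X_{tq}$ by less than $K$. Independent randomization improves this to $\sqrt K$, up to logarithmic factors. But $K$ can be as large as $T$.

We prove in Section 3 that two lead times make DGHP APX-hard, and that the integrality gap per period is unbounded. We then prove that the rounding error can always be kept to $O(\log^{3/2}(2T)\log(2Q))$. Section 2 describes the application to air traffic management, and Section 4 discusses the use and the limits of the results.

## 2 Application to Ground Holding Problem

When weather reduces the arrival capacity of an airport, inbound flights are held at their origins so that they need not wait in the air. Forecasts improve during the day, and the delay of a flight can be revised until it departs. A five-hour flight must therefore be committed on an older forecast than a two-hour flight that arrives at the same time.

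This is the dynamic ground holding problem, and DGHP models it directly. The lead time is the flight duration, $S_{\ell t}$ counts scheduled arrivals, and $D_{tq}$ is the airport acceptance rate. The variables $x$, $y$ and $z$ count flights that reach the terminal airspace, are held on the ground, and are held in the air. As in [4], ground delay is recorded on the arrival clock, the airborne queue has no upper limit, and costs stop at the horizon. Flights of equal duration can be released in schedule order, so integer counts determine an operating policy.

A small example shows the property on which our rounding rests. Suppose a fractional policy has released half of a five-hour flight and half of a two-hour flight. Suppose we have instead released all of the long flight and none of the short one. If the fractional policy releases the other half of the long flight at 13:00, we can release half of the short flight at 16:00. Both arrive at 18:00. Thus a short flight on the ground can reproduce any future use of a long one, whichever scenario occurs.

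Richetta and Odoni gave static [16] and dynamic [17] stochastic ground holding models. Mukherjee and Hansen [14] allowed each delay to be revised until departure. Estes and Ball [10] took up the empirical strength of the dynamic formulation and explained it through polyhedral results on stochastic network flows. Ball, Hoffman and Mukherjee [3] introduced ration-by-distance, which gives priority to long flights. Estes [9] proved a greedy policy optimal when airborne delay is forbidden. Wang, Estes and Richard [19] proved NP-hardness for multistage programs with a limit on the number of revisions, a constraint that DGHP does not have. General proximity bounds for multistage integer programs [8, 11] are at least exponential in the number of stages.

To our knowledge, the results below are new in three respects. First, they settle the complexity of the dynamic problem with airborne holding. Second, they bound the additive error of its relaxation on every scenario tree, and they determine its worst-case growth up to the exponent of the logarithm. Third, they show that one extra landing per period lets an integer policy match the LP value.

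## 3 Theoretical Results

The main result of this section is Theorem 5, the rounding theorem. We begin with two negative results, which show that an additive error is unavoidable and that it must grow with the instance.

A *policy* is a vector $x\ge0$, possibly fractional, that satisfies (4) and makes the $y$ defined by (2) nonnegative. Its cost is computed with the least feasible $z$. In scenario $q$, the ground and airborne queues are

$$\sum_\ell y_{\ell tq}=\sum_{s\le t}\sum_\ell S_{\ell s}-X_{tq},\qquad z_{tq}=\max_{0\le s\le t}\Big(X_{tq}-X_{sq}-\sum_{s<r\le t}D_{rq}\Big).\tag{6}$$

A flight *arrives* when it reaches the terminal airspace and *lands* when it leaves the airborne queue.

**Theorem 1** *For all fixed rational $a>g>0$ there is an $\varepsilon>0$ such that approximating DGHP within a factor $1+\varepsilon$ is NP-hard, even with only two flight durations.*

**Proof.** There is an $\eta>0$ such that it is NP-hard to estimate the independence number $\alpha(G)$ of an $n$-vertex graph of maximum degree three to within $\eta n$ [7]. Take such a graph on $\{1,\dots,n\}$ and orient its edges arbitrarily. Put

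$$\delta=\min\{g,(a-g)/2\},\qquad \nu=a-g-\delta\ge\delta,\qquad H=Mn,$$

where the integer constant $M$ is chosen below.

*The instance.* A *window* of $4n+1$ periods consists of left gadgets $1,\dots,n$, one middle period, and right gadgets $1',\dots,n'$, in this order. Each gadget has two periods, with one long flight scheduled in the first. Its capacities are $(0,1)$, unless it is *early*, in which case they are $(1,0)$. The middle period has capacity 1, and the only short flight is scheduled there.

The window is followed by a *tail* of two blocks of $H$ periods each. Capacity in the tail is zero, except for one landing in the first period of the second block.

Let $T_0=4n+1+2H$ and $T=3T_0$. The window and tail occupy the last $T_0$ periods, and the two durations are $2T_0$ and $T_0$. A *signal* is revealed in period $T_0+1$, and the scenario is revealed in period $2T_0+1$. Hence the long flights follow one schedule in all scenarios, and the arrival period of the short flight is a function of the signal.

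The table lists three signals for each vertex $i$ and one for each edge $(i,j)$. The probability of each is its weight divided by $H$. The remaining probability goes to a *quiet* signal, under which no gadget is early. The weights and the last column are explained below.

| Signal | Early gadgets | Weight | Least expected tail cost, divided by $H$ |
|---|---|---|---|
| left $i$ | $i$ | $w_i$ | $g\xi_i$ |
| right $i$ | $i'$ | $w_{i'}$ | $a\xi_{i'}$ |
| both $i$ | $i$ and $i'$ | $\kappa/g$ | $g\xi_i+a\xi_{i'}-g\xi_i\xi_{i'}$ |
| edge $(i,j)$ | $i$ with probability $(g+\delta)/a$, otherwise $j'$ | $\kappa/\delta$ | $g\xi_i+\nu\xi_{j'}+\delta\xi_i\xi_{j'}$ |

*The cost of a policy.* Consider an integer policy under which all long flights arrive within the window. For each gadget, set $\xi=1$ if some long flight is ground-held at the end of its first period, and $\xi=0$ otherwise. Under the quiet signal, that period costs at least $a-(a-g)\xi$.

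After the first period of an early gadget, the remaining capacity of the window equals the number of flights still to be scheduled. So the number of flights that have not landed by the end of the window is at least the number ground-held at the end of that period.

Since $a>g$, postponing an arrival out of a period of zero capacity never raises the cost. We may thus assume that the short flight arrives in the window, at the start of the second block, or not at all. In a given scenario, let $\bar\xi$ be the largest $\xi$ of an early gadget. Let $\xi'$ be the $\xi$ of the early right gadget, or 0 if there is none. By the preceding paragraph, the three choices have tail costs at least

$$Ha\bar\xi,\qquad H(g+2a\xi'),\qquad H(2g+a\xi').\tag{7}$$

Averaging over the scenarios of a signal and taking the best choice gives the last column of the table. For an edge, the calculation is

$$\nu\xi_{j'}+\min\{(g+\delta)\xi_i,\ g+\nu\xi_{j'},\ 2g\}=g\xi_i+\nu\xi_{j'}+\delta\xi_i\xi_{j'}.$$

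Conversely, given any binary vector $\xi$, delay the long flight of each gadget by its $\xi$ periods. If the short flight is to arrive in the window, send it on schedule. This attains (7) and the bound for the quiet signal. It leaves at most three flights waiting at any time, so the window costs at most $15an$.

*The weights.* Let $F(\xi)$ be the sum of $a-(a-g)\xi$ over all gadgets, plus the weighted sum of the last column. Define $w_i$ and $w_{i'}$ by

$$gw_i=a-g-\kappa-\frac{\kappa g}{\delta}\,\mathrm{outdeg}(i),\qquad aw_{i'}=a-g-\frac{\kappa a}{g}-\frac{\kappa\nu}{\delta}\,\mathrm{indeg}(i).$$

They are positive for a small rational $\kappa>0$ that depends only on $a$ and $g$. All linear terms cancel, leaving

$$F(\xi)=2an+\kappa\Big(\sum_{(i,j)}\xi_i\xi_{j'}-\sum_i\xi_i\xi_{i'}\Big).$$

Let $I=\{i:\xi_i=\xi_{i'}=1\}$. The bracket is at least the number of edges inside $I$ minus $|I|$, which is at least $-\alpha(G)$. Equality holds when both halves of $\xi$ indicate the same maximum independent set. Thus $\min F=2an-\kappa\alpha(G)$.

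The total weight is at most $c_1n$ for a constant $c_1$. Take $M>\max\{c_1,2a/g\}$. A policy that keeps a long flight beyond the window costs at least $gH\ge\min F$. For the other policies, $F$ omits only the window costs under non-quiet signals and the fact that the quiet signal has probability below one. The non-quiet signals have total probability at most $c_1/M$, so

$$|\mathrm{OPT}-2an+\kappa\alpha(G)|\le 15ac_1n/M.$$

Choose $M$ so that the right side is at most $\kappa\eta n/2$. Since $\mathrm{OPT}=O(n)$, a $(1+\varepsilon)$-approximation with a small constant $\varepsilon$ determines $\alpha(G)$ to within $\eta n$. ■

**Theorem 2** *Let $\mu=\min\{g,a-g\}$. For every $K\ge1$ there is an instance with $K$ durations, $Q=2^K$ scenarios and $T\le2K(Q+1)^2$ periods for which*

$$\mathrm{OPT}-\mathrm{LP}\ge\big(\mu\sqrt K/14-a\big)\,T.$$

**Proof.** The horizon consists of $K+1$ blocks of $Q+1$ periods, followed by a tail of $H=K(Q+1)^2$ periods. Thus $T\le2H$. The scenarios are equally likely. Let $b_1,\dots,b_K$ be the binary digits of $q-1$, most significant first. During block $k$, exactly $b_1,\dots,b_{k-1}$ are known.

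Call the last block the window, and number its periods $1,\dots,Q+1$. Class $k$ has duration $(K-k+1)(Q+1)$ and one flight scheduled in each of the window periods $1,\dots,Q$. Its arrivals in the window are decided during block $k$. There are $N=KQ$ flights.

The scenarios that share $b_1,\dots,b_{k-1}$ form an interval of integers. Its midpoint $n_k$ is half an odd integer, and $q>n_k$ exactly when $b_k=1$. Put

$$U=\sum_k\min\{n_k,q\},\qquad V=\sum_kn_k.$$

Scenario $q$ has capacity $\lceil U\rceil$ in window period $q$, capacity $\lceil V-U\rceil$ in window period $Q+1$, and capacity zero elsewhere.

Consider the fractional policy that sends class $k$ on schedule until $n_k$ flights have been sent, and then stops. Its airborne queue is empty in the tail, and its window cost is at most $aN(Q+1)\le aH$. Hence

$$\mathrm{LP}\le H\big(a+g\,\mathbb E(N-V)\big).\tag{8}$$

Now take any integer policy, and let $n_k+\Delta_k$ flights of class $k$ arrive within the window. Then $|\Delta_k|\ge1/2$, and $\Delta_k$ depends only on $b_1,\dots,b_{k-1}$. Put

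$$A=\sum_kb_k\Delta_k,\qquad A'=\sum_k(1-b_k)\Delta_k,\qquad m=\max\{0,\,A',\,A+A'\}.$$

In all, $V+A+A'$ flights arrive in the window. At most $\sum_k\min\{n_k+\Delta_k,q\}\le U+A$ of them arrive by period $q$. Each ceiling in the capacities adds at most $1/2$, so by (6) the window ends with at least $m-1$ flights in the air. Every tail period therefore costs at least

$$
\begin{aligned}
g(N-V-A-A')+a(m-1)&=g(N-V)-a+(a-g)m+g(m-A-A')\\
&\ge g(N-V)-a+\mu(A'-A)^+.
\end{aligned}\tag{9}
$$

Here $A'-A=\sum_k\sigma_k\Delta_k$, where the $\sigma_k=1-2b_k$ are independent fair signs. The functions $\phi_k(s)=\mathbb E\big(s+\frac12\sum_{j>k}\sigma_j\big)^+$ are convex. Consequently,

$$\tfrac12\phi_k(s+\Delta)+\tfrac12\phi_k(s-\Delta)\ge\phi_{k-1}(s)\quad\text{whenever }|\Delta|\ge\tfrac12 .$$

So $\mathbb E\,\phi_k(\sum_{j\le k}\sigma_j\Delta_j)$ is nondecreasing in $k$, and

$$\mathbb E(A'-A)^+\ge\phi_0(0)=\tfrac14\,\mathbb E\Big|\sum_k\sigma_k\Big|\ge\tfrac14\sqrt{K/3}\ge\sqrt K/7.$$

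The second inequality follows from Hölder's inequality, since $\sum_k\sigma_k$ has second moment $K$ and fourth moment at most $3K^2$. By (8) and (9), $\mathrm{OPT}-\mathrm{LP}\ge H(\mu\sqrt K/7-2a)$. The theorem follows because $H\ge T/2$ and $\mathrm{OPT}\ge\mathrm{LP}$. ■

We turn to the upper bound. It uses the following theorem of Kulkarni, Reis and Rothvoss [12], an online form of a theorem of Banaszczyk [5].

> There is an absolute constant $c$ with the following property. For any vectors $v_1,\dots,v_n$ of Euclidean norm at most 1, there are random signs $\sigma_i$ such that, for every $j\le n$, every unit vector $\theta$ and every $\lambda>0$,
> $$\Pr\Big(\Big|\Big\langle\theta,\sum_{i\le j}\sigma_iv_i\Big\rangle\Big|>\lambda\Big)\le2e^{-\lambda^2/c}.\tag{10}$$

Aden-Ali [1] samples such signs in linear time in the real-number model, and our running times refer to that model. For the bit model, the walk of [2] can be used instead, with the exponent $3/2$ replaced by 2.

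The first lemma rounds the departures along one path of the tree. In it, $d_{\ell u}$ is the number of flights of duration $\ell$ that depart in period $u$. Part (b) controls the flights still on the ground after period $u$. Part (c) controls the arrivals already committed by then.

**Lemma 3** *There is an integer $B=O(\log^{3/2}(2T))$, depending only on $T$, with the following property. Let $d_{\ell u}\ge0$ for $0\le\ell<T$ and $1\le u\le T$. In expected polynomial time one can find integers $\hat d_{\ell u}\ge0$, equal to zero wherever $d_{\ell u}=0$, such that the errors $e_\ell(u)=\sum_{w\le u}(\hat d_{\ell w}-d_{\ell w})$ satisfy, for all $0\le\ell,k<T$ and $1\le u,t\le T$:*

*(a)* $\ \sum_{w\le u}\hat d_{\ell w}\le\big\lceil\sum_{w\le u}d_{\ell w}\big\rceil$;

*(b)* $\ \big|\sum_{\ell\le k}e_\ell(u)\big|\le B$;

*(c)* $\ \big|\sum_\ell e_\ell(\min\{u,t-\ell\})\big|\le B$.

**Proof.** Empty sums are zero throughout. Let $h=\lceil\log(2T)\rceil$. In each row $\ell$, round all partial sums down to multiples of $2^{-h}$. Entries stay nonnegative and zero entries stay zero. The sums in (b) and (c) change by less than 1.

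We next perform rounds $j=h,\dots,1$. At the start of round $j$, every entry is a multiple of $2^{-j}$. In each row, list the positions $u_1<u_2<\cdots$ of the odd multiples, and append a dummy position $T+1$ if their number is odd. Form the intervals $[u_1,u_2),[u_3,u_4),\dots$. The partial sums of the row are odd multiples of $2^{-j}$ exactly on these intervals.

Give each interval $I=[u',u'')$ a sign $\sigma_I$. Add $\sigma_I2^{-j}$ to the entry at $u'$, and subtract it from the entry at $u''$ unless $u''$ is the dummy. All entries become nonnegative multiples of $2^{-j+1}$, and zero entries are untouched. Each partial sum that changes moves to an adjacent multiple of $2^{-j+1}$, so it never passes an integer. This proves (a) for any choice of signs.

Let $\ell(I)$ be the row of $I$, and define

$$A(k,u)=\sum_{I:\ \ell(I)\le k,\ u\in I}\sigma_I,\qquad A'(k,t)=\sum_{I:\ \ell(I)\le k,\ t\in I+\ell(I)}\sigma_I .$$

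The round changes the sum in (b) by $2^{-j}A(k,u)$. Splitting the rows at $\ell=t-u$ shows that it changes the sum in (c) by

$$2^{-j}\big(A(t-u,u)+A'(T-1,t)-A'(t-u,t)\big).$$

It remains to make $A$ and $A'$ small. Every subinterval of $\{1,\dots,2^h\}$ is a disjoint union of at most $2h$ dyadic intervals, and every point lies in $h+1$ dyadic intervals. Take two sets of coordinates, each indexed by the dyadic intervals. Let the 0–1 vector $v_I$ record the decomposition of $I$ in the first set and that of $I+\ell(I)$ in the second. Then $\|v_I\|^2\le4h$.

Order these vectors by $\ell(I)$. Then $A(k,u)$ is the inner product of a signed prefix sum with the indicator of the dyadic intervals containing $u$, taken in the first set of coordinates. The same holds for $A'(k,t)$ in the second set. Apply (10) to the vectors $v_I/\sqrt{4h}$ and take a union bound over these $2T^2$ quantities. With probability at least $1/2$, all of them have absolute value at most

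$$\beta=\sqrt{4h(h+1)\,c\ln(8T^2)} .$$

We check this event and resample until it holds. Since $\sum_j2^{-j}<1$, we may take $B=\lceil1+3\beta\rceil$. ■

For the rest of the tree it is convenient to index by departure period. Let $V$ consist of a node and all its descendants. A *supply* for $V$ is a family of nonnegative numbers $R_\ell(u)$, nondecreasing in the level $u$. A *plan* assigns numbers $d_\ell(v)\ge0$ to the nodes of $V$, with $d_\ell(v)=0$ when $\mathrm{level}(v)+\ell>T$.

Let $c_\ell(v)$ be the sum of $d_\ell$ along the path from the root of $V$ to $v$, inclusive. The plan is *feasible for $R$* if $c_\ell(v)\le R_\ell(\mathrm{level}(v))$ for all $\ell$ and $v$. For a scenario $q$ in the root of $V$, its cumulative arrivals are

$$X^d_{tq}=\sum_{v\in V:\ q\in v}\ \ \sum_{\ell\le t-\mathrm{level}(v)}d_\ell(v).$$

On the whole tree, put $R_\ell(u)=\sum_{s\le\min\{u+\ell,T\}}S_{\ell s}$. The feasible plans are then exactly the policies, through $d_\ell(v)=x_{\ell,\mathrm{level}(v)+\ell,q}$ for $q\in v$.

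The second lemma generalizes the example of Section 2. It repairs a plan on an entire subtree at once. We write $y+R$ for the supply $y_\ell+R_\ell(u)$.

**Lemma 4** *Let $R$ be a supply for $V$. Let $y,\hat y\ge0$ satisfy $\sum_{\ell\le k}(y_\ell-\hat y_\ell)\le B$ for all $k$. From a plan $d$ feasible for $y+R$ one can construct a plan $d'$ feasible for $\hat y+R$ such that*

$$X^d_{tq}-B\le X^{d'}_{tq}\le X^d_{tq}\quad\text{for all }t\text{ and }q.$$

**Proof.** Lay consecutive half-open intervals $J_0,J_1,\dots$ of lengths $y_0,y_1,\dots$ on the real line, starting at 0. Lay intervals $\hat J_0,\hat J_1,\dots$ of lengths $\hat y_0,\hat y_1,\dots$ in the same way, starting at $B$. The hypothesis gives

$$J_\ell\subseteq[0,B)\cup\hat J_0\cup\dots\cup\hat J_\ell .\tag{11}$$

Let $s_\ell$ be the left end of $J_\ell$, and put

$$U_\ell(v)=J_\ell\cap\big[\,s_\ell+c_\ell(v)-d_\ell(v),\ s_\ell+c_\ell(v)\big).$$

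This is the part of the initial stock $y_\ell$ that $d$ releases at $v$, if that stock is used first. Along any path from the root, the sets $U_\ell(v)$ for different pairs $(\ell,v)$ are disjoint.

Write $v^{(i)}$ for the ancestor $i$ levels above $v$, and $|\cdot|$ for length. Define

$$d'_k(v)=\big(d_k(v)-|U_k(v)|\big)+\sum_{\ell\ge k}\big|U_\ell(v^{(\ell-k)})\cap\hat J_k\big|,$$

omitting terms whose ancestor is outside $V$. Both parts are nonnegative. Along the path to $v$, the first part sums to $(c_k(v)-y_k)^+\le R_k(\mathrm{level}(v))$. The second part sums to at most $|\hat J_k|=\hat y_k$, by disjointness. Thus the supply constraints hold.

Suppose that $d$ releases a nonempty piece $U_\ell(v)\cap\hat J_k$ in period $u$, so that it arrives in period $u+\ell\le T$. By (11), $k\le\ell$. In every scenario of $v$, the plan $d'$ releases that piece in period $u+\ell-k$ with duration $k$. Its arrival period is unchanged, and in particular $d'$ schedules no arrival after $T$.

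By (11), the only pieces not reproduced lie in $[0,B)$. Their total length in any scenario is at most $B$. ■

**Theorem 5** *Let $B=O(\log^{3/2}(2T))$ be as in Lemma 3, and let $\pi_1,\dots,\pi_Q$ be positive weights that sum to 1. For every policy $x$ there is an integer policy $\hat x$ such that*

$$|\hat X_{tq}-X_{tq}|\le B\Big(1+2\log\frac1{\pi_q}\Big)\quad\text{for all }t\text{ and }q.$$

*For equal weights the bound is $B(1+2\log Q)$. Given the tree and rational $x$ and $\pi$, such a policy can be found in expected polynomial time.*

**Proof.** Let $\pi(v)$ be the total weight of the scenarios in node $v$. We prove the following claim by induction on the size of the subtree $V$ rooted at a node $r$.

*If $R$ is an integer supply for $V$ and $d$ is feasible for $R$, then some integer plan $\hat d$, feasible for $R$, satisfies*

$$|X^{\hat d}_{tq}-X^d_{tq}|\le B\Big(1+2\log\frac{\pi(r)}{\pi_q}\Big)\quad\text{for all }t\text{ and all }q\in r.\tag{12}$$

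Form a path $P$ from $r$ to level $T$ by always moving to a child of greatest weight. Let $d_{\ell u}$ be the value of $d_\ell$ at the node of $P$ at level $u$, and let it be zero at the levels before $r$. Define $\hat d$ on $P$ by Lemma 3. Since $R$ is integer, part (a) shows that the supply constraints hold on $P$. A scenario that never leaves $P$ has error at most $B$, by part (c) with $u=T$.

Now let $r'$ be a node off $P$ whose parent lies on $P$ at level $u$. Let $V'$ be its subtree. Put

$$y_\ell=R_\ell(u)-\sum_{w\le u}d_{\ell w},\qquad \hat y_\ell=R_\ell(u)-\sum_{w\le u}\hat d_{\ell w},\qquad R'_\ell(w)=R_\ell(w)-R_\ell(u)\quad(w>u).$$

These numbers are nonnegative, and $\hat y$ and $R'$ are integer. The restriction of $d$ to $V'$ is feasible for $y+R'$. Moreover $y_\ell-\hat y_\ell=e_\ell(u)$, so part (b) gives the hypothesis of Lemma 4. We obtain a plan $d'$ on $V'$ that is feasible for the integer supply $\hat y+R'$.

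Round $d'$ by the induction hypothesis, and use the result as $\hat d$ on $V'$. By the definition of $\hat y$, the constraints for $R$ hold throughout $V'$. Doing this for every $r'$ completes an integer feasible plan on $V$.

The error for a scenario $q\in r'$ has three sources. Departures on $P$ through period $u$ contribute at most $B$, by part (c). Replacing $d$ by $d'$ contributes at most $B$. Rounding $d'$ contributes at most $B(1+2\log(\pi(r')/\pi_q))$.

The node $r'$ has a sibling on $P$ of at least its weight, so $\pi(r')\le\pi(r)/2$. The three contributions therefore sum to at most the right side of (12). Taking $r$ to be the root proves the bound.

Each node is the root of at most one recursive call. Lemma 4 uses only sums, differences and comparisons, and $B$ and $\hat y$ are integers. So all fractional plans passed to recursive calls share the common denominator of $x$, and the expected running time is polynomial. ■

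The exchange of flights across durations is essential. To see this, let $K$ be a power of two, and schedule one flight of each duration $1,\dots,K$ in period $K+1$. In that period one of $2K$ scenarios is revealed, namely a row of a Hadamard matrix of order $K$ or its negative. A fractional policy sends half of each flight on schedule. The other half arrives in period $2K+1$ if the revealed entry for that flight is $-1$, and is held otherwise.

Suppose the cumulative count of each duration is rounded to its floor or ceiling, with errors $\sigma_\ell/2$ in period $K+1$. The total error then is $\frac12\sum_\ell\sigma_\ell$. Some scenario has inner product at least $\sqrt K$ with $\sigma$, and its error in period $2K+1$ is at least $\frac14(\sqrt K+\sum_\ell\sigma_\ell)$. One of these errors has absolute value at least $\sqrt K/6$, although $T$ and $Q$ are $O(K)$.

The additive loss can also be traded for capacity.

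**Theorem 6** *Every policy $x$ can be converted in polynomial time to an integer policy $\hat x$ with $\hat X_{tq}\ge X_{tq}$ and $\sum_\ell\hat x_{\ell tq}\le\lceil\sum_\ell x_{\ell tq}\rceil$ for all $t$ and $q$. With capacities $D_{tq}+1$, the policy $\hat x$ costs no more in any scenario than $x$ does with capacities $D_{tq}$.*

**Proof.** We suppress $q$. Let $r_{\ell t}=\lceil\sum_{k\ge\ell}x_{kt}\rceil$. For increasing $t$ and decreasing $\ell$, set

$$\hat x_{\ell t}=\min\Big\{\hat y_{\ell,t-1}+S_{\ell t},\ \ r_{\ell t}-\sum_{k>\ell}\hat x_{kt}\Big\}.$$

This is nonnegative because $\sum_{k>\ell}\hat x_{kt}\le r_{\ell+1,t}\le r_{\ell t}$. It depends only on the $x_{ks}$ with $k\ge\ell$ and $s\le t$, which are known by period $t-\ell$. Thus $\hat x$ is an integer policy with at most $r_{0t}$ arrivals in period $t$.

Let $X^\ell_t$ count the arrivals through period $t$ with duration at least $\ell$. We show $\hat X^\ell_t\ge X^\ell_t$ by downward induction on $\ell$. Both sides vanish if $t\le\ell$. Otherwise let $s\le t$ be the last period with $\hat y_{\ell s}=0$. All flights of duration $\ell$ scheduled by $s$ have arrived by $s$, so the induction hypothesis gives $\hat X^\ell_s\ge X^\ell_s$. In each period $w$ with $s<w\le t$, the second term attains the minimum. Hence $\hat X^\ell$ grows by $r_{\ell w}$, which is at least the growth of $X^\ell$.

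Taking $\ell=0$ shows that the ground queue is no larger. The original $z$ satisfies (3) for $\hat x$ with capacities $D_{tq}+1$. ■

Let $\mathrm{Ent}(p)=\sum_qp_q\log(1/p_q)$, which is at most $\log Q$. By (6), an error of at most $E$ in $X$ changes the ground queue by at most $E$ and the airborne queue by at most $2E$. Theorem 5 with $\pi=p$ therefore gives the first corollary, and Theorem 2 then gives the second.

**Corollary 7** *For an explicitly given scenario tree, one can find in expected polynomial time an integer policy of cost at most*

$$\mathrm{LP}+(g+2a)\,T\,B\,\big(1+2\,\mathrm{Ent}(p)\big).$$

*If an optimal LP solution has on average $w>0$ flights waiting per period, this policy is within a factor $1+3(a/g)B(1+2\log Q)/w$ of optimal.*

**Corollary 8** *Fix $a>g>0$. The supremum of $(\mathrm{OPT}-\mathrm{LP})/T$ over instances with $QT\le n$ is $\Omega(\log^{1/2}n)$ and $O(\log^{5/2}n)$.*

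**Corollary 9** *Suppose each of $N$ flights has its own linear ground cost rate $g_f\in(0,a]$. Let $\mathrm{LP}'$ be the value of the relaxation with separate $x$ and $y$ variables for each flight. For $0<\varepsilon\le1$, one can find in expected time polynomial in the input size and $1/\varepsilon$ an integer policy of cost at most*

$$(1+\varepsilon)\,\mathrm{LP}'+O\big(aT\,\varepsilon^{-1}\log(2N)\log^{3/2}(2T)\log(2Q)\big).$$

**Proof.** Let $m=\lceil\log_{1+\varepsilon}N\rceil$. Round each $g_f$ up to one of the rates $a(1+\varepsilon)^{-i}$, $0\le i\le m$. The smallest rate is at most $a/N$, so the optimal fractional solution now costs at most $(1+\varepsilon)\mathrm{LP}'+aT$.

Within each of the $m+1$ rate groups, add up the variables by duration and apply Theorem 5 with equal weights. Release flights of the same group and duration in schedule order. By (6), each group adds at most $3aTB(1+2\log Q)$ to the cost. ■

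## 4 Implementation

Once the LP has been solved, the rounding of Theorem 5 can be carried out as the day unfolds. With $\pi=p$, the planner rounds the path obtained by always taking the most likely next forecast, and follows that schedule while the forecasts agree with it. When they do not, the planner applies Lemma 4 and rounds a new path. Scenario $q$ requires at most $\log(1/p_q)$ such revisions, so their expected number is at most $\mathrm{Ent}(p)$. The rule in Theorem 6 needs only the fractional decisions already taken. It therefore applies even when the tree is too large to list.

The polylogarithmic bound is asymptotic, and we report no computational tests. With only a few dozen durations, the elementary bound $K$ is numerically smaller than the bound proved here.

The results also depend on linear ground costs, since Lemma 4 changes which flights absorb the delay. They do not cover convex delay costs, limits on individual delays, or connections between flights. A hard limit on the airborne queue is preserved only up to twice the rounding error. We leave open the exact exponent in Corollary 8, and whether a bound polylogarithmic in $T$ alone holds for every tree.

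## 5 Acknowledgments

The model extends that of [4] with the revision rule of [14]. The idea that a short flight can stand in for a long one underlies [3, 9], and the rule in Theorem 6 is ration-by-distance applied to rounded LP rates. Lemma 3 combines the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [13] with Nikolov's use of signed prefix sums for the discrepancy of boxes [15]. Prefix discrepancy was applied to deterministic flow-time scheduling in [6]. The heavy-path decomposition is due to Sleator and Tarjan [18].

## References

[1] Ishaq Aden-Ali. Optimal Online Discrepancy Minimization in Linear Time. arXiv:2607.04388, 2026.

[2] Ryan Alweiss, Yang P. Liu, and Mehtaab Sawhney. Discrepancy Minimization via a Self-Balancing Walk. *Proceedings of STOC*, 2021.

[3] Michael O. Ball, Robert Hoffman, and Avijit Mukherjee. Ground Delay Program Planning Under Uncertainty Based on the Ration-by-Distance Principle. *Transportation Science*, 44:1-14, 2010.

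[4] Michael O. Ball, Robert Hoffman, Amedeo R. Odoni, and Ryan Rifkin. A Stochastic Integer Program with Dual Network Structure and its Application to the Ground-Holding Problem. *Operations Research*, 51:167-171, 2003.

[5] Wojciech Banaszczyk. On Series of Signed Vectors and Their Rearrangements. *Random Structures & Algorithms*, 40:301-316, 2012.

[6] Nikhil Bansal, Lars Rohwedder, and Ola Svensson. Flow Time Scheduling and Prefix Beck-Fiala. *Proceedings of STOC*, 2022.

[7] Piotr Berman and Marek Karpinski. On Some Tighter Inapproximability Results. *Proceedings of ICALP*, 1999.

[8] Jana Cslovjecsek, Friedrich Eisenbrand, Michał Pilipczuk, Moritz Venzin, and Robert Weismantel. Efficient Sequential and Parallel Algorithms for Multistage Stochastic Integer Programming Using Proximity. arXiv:2012.11742, 2020.

[9] Alexander S. Estes. *Problems Originating from the Planning of Air Traffic Management Initiatives*. Ph.D. thesis, University of Maryland, 2018.

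[10] Alexander S. Estes and Michael O. Ball. Equity and Strength in Stochastic Integer Programming Models for the Dynamic Single Airport Ground-Holding Problem. *Transportation Science*, 54, 2020.

[11] Kim-Manuel Klein and Janina Reuter. Collapsing the Tower: On the Complexity of Multistage Stochastic IPs. arXiv:2110.12743, 2021.

[12] Janardhan Kulkarni, Victor Reis, and Thomas Rothvoss. Optimal Online Discrepancy Minimization. *Proceedings of STOC*, 2024.

[13] László Lovász, Joel Spencer, and Katalin Vesztergombi. Discrepancy of Set-Systems and Matrices. *European Journal of Combinatorics*, 7:151-160, 1986.

[14] Avijit Mukherjee and Mark Hansen. A Dynamic Stochastic Model for the Single Airport Ground Holding Problem. *Transportation Science*, 41:444-456, 2007.

[15] Aleksandar Nikolov. Tighter Bounds for the Discrepancy of Boxes and Polytopes. *Mathematika*, 63:1091-1113, 2017.

[16] Octavio Richetta and Amedeo R. Odoni. Solving Optimally the Static Ground-Holding Policy Problem in Air Traffic Control. *Transportation Science*, 27:228-238, 1993.

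[17] Octavio Richetta and Amedeo R. Odoni. Dynamic Solution to the Ground-Holding Problem in Air Traffic Control. *Transportation Research Part A*, 28:167-185, 1994.

[18] Daniel D. Sleator and Robert E. Tarjan. A Data Structure for Dynamic Trees. *Journal of Computer and System Sciences*, 26:362-391, 1983.

[19] Chengwenjian Wang, Alexander S. Estes, and Jean-Philippe P. Richard. Balancing Adaptability and Predictability: K-Revision Multistage Stochastic Programming. arXiv:2601.12166, 2026.
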